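# Any Step-Size Sensitivity Curve Is Possible for Average-Reward Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit updates were introduced into average-reward TD($\lambda$) to reduce its sensitivity to the step-size. We show that, when the mixing time is unrestricted, this sensitivity can take any form. Consider any continuous nonnegative function of the type of update (standard or implicit), the two step-sizes and $\lambda$, defined on a compact set. We construct a single on-policy problem whose long-run loss matches this function to any given accuracy. We can also prescribe a set of hyperparameters on which the iterates diverge. The problem has two bounded features, is well conditioned, and has an exactly representable value function. For projected implicit TD($\lambda$), it follows that no error bound independent of the mixing time improves on the trivial bound given by the projection radius. The proof treats the feature sequence as a control that steers all hyperparameter settings at once.

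## 1 Introduction

Temporal difference (TD) learning estimates the value of a policy from one trajectory. In the average-reward setting, TD($\lambda$) runs two recursions, one for the average reward and one for the weights of a linear value model [17]. The user chooses two step-sizes and a trace parameter, usually by plotting the loss against these choices. Theory describes such a plot when the step-sizes are small relative to the conditioning and the mixing time of the problem [19].

Kim, Cho and Laber [8] proposed an implicit version of the algorithm to widen the useful range of step-sizes. With a projection step, they prove a finite-time bound for every constant step-size $\beta$. Their bound contains a term of order $\beta\tau_\beta$, where $\tau_\beta$ is a mixing time, and its constants depend on the projection radius. Their experiments suggest more. The implicit loss curves are regular, they lie below the standard curves at large step-sizes, and the projection appears unnecessary.

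We ask how much of this picture follows from the standing assumptions of [8]. It turns out that these assumptions do not constrain the shape of the curves at all. The standard and implicit curves can be prescribed independently of each other, and so can their dependence on every other hyperparameter.

### 1.1 Related Literature

**Discounted-Reward Setting.** Convergence of linear TD($\lambda$) was proved in [16]. Finite-time bounds for Markovian data are known with projection [3] and without it [11, 13]. Implicit TD methods were introduced in [14] and developed in [9, 10]. For constant step-sizes, Hu and Syed [6] express the moments of the error through a Markov jump linear system. Below an instance-dependent step-size threshold, the bias has a power series expansion [7] and the iterates satisfy a functional central limit theorem [18]. These works do not determine which loss curves can occur above such a threshold.

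**Average-Reward Setting.** The basic convergence theorem is in [17], and finite-time analyses appear in [8, 15, 19]. The closest negative result we know is due to Antrobius and Zhang [2]. For off-policy tabular differential TD, they give an example in which the step-size ratios with stable mean dynamics form two disjoint intervals. Our examples are on-policy and have stable mean dynamics. They allow any number of alternations between stability and divergence, and they prescribe the loss as well.

**Prescribed Curves and Ensemble Control.** The form of our theorem is inspired by results that prescribe the convergence curve of GMRES [5] and the generalization curve of linear regression [4]. Combining Lie brackets with polynomial approximation to steer a continuum of systems is an idea from ensemble control [1, 12]. We identify a control system of this kind inside TD($\lambda$) and prove its controllability directly. That system sees only two of our four hyperparameters, so a second argument is needed for the others.

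### 1.2 Contributions

- We show that every continuous nonnegative function on a compact set of hyperparameters is, to any accuracy, the long-run loss of one well-conditioned problem with two features (Theorem 4.1).
- We show that exponential divergence can be prescribed on a second compact set at the same time (Theorem 4.2). Two features are necessary for this (Proposition 4.4).
- Under the hypotheses of [8], we show that projected implicit TD($\lambda$) with radius $R$ can have long-run loss arbitrarily close to $R^2$, however small the constant step-size (Corollary 4.3).
- We give an explicit problem with $O(m^2)$ states on which implicit TD(0) alternates $m$ times between convergence and divergence as the step-size grows (Proposition 5.1).

## 2 Policy Evaluation in the Average-Reward Setting

**Problem Formulation.** A fixed policy induces a Markov reward process. Let $(S_t)$ be an irreducible aperiodic chain on $\{1,\dots,n\}$ with transition matrix $P$, stationary distribution $\pi$ and rewards $R_t=r(S_t)\in[0,1]$. The average reward is $\omega=\pi^\top r$. The differential value function solves $v=r-\omega\mathbf 1+Pv$ and is determined up to a constant.

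The features $\phi(i)\in\mathbb R^d$ satisfy $\|\phi(i)\|\le1$ and form the rows of a matrix $\Phi$ of full column rank. Let $\mathbb O$ be the orthogonal complement of $\operatorname{span}\{\theta:\Phi\theta=\mathbf 1\}$. As in [8, 19], conditioning is measured by

$$\Delta=\min_{\theta\in\mathbb O,\ \|\theta\|=1}\theta^\top\Phi^\top\operatorname{diag}(\pi)\Big\{I-(1-\lambda)\sum_{m\ge1}\lambda^{m-1}P^m\Big\}\Phi\theta .$$

By stationarity, this quadratic form equals

$$\frac{1-\lambda}{2}\sum_{m\ge1}\lambda^{m-1}\,\mathbb E_\pi\big[\theta^\top\{\phi(S_m)-\phi(S_0)\}\big]^2. \tag{1}$$

When $\mathbb O=\mathbb R^2$, summing (1) over the two coordinate vectors shows that $\Delta\le1$.

Let $\Theta^*=(\omega,\theta^*)$ be the TD fixed point in $\mathbb R\times\mathbb O$. The loss of an estimate $\widehat\Theta_t=(\widehat\omega_t,\widehat\theta_t)$ is

$$\ell_t=(\widehat\omega_t-\omega)^2+\|\Pi_{\mathbb O}(\widehat\theta_t-\theta^*)\|^2 .$$

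**Standard and Implicit TD($\lambda$).** A *configuration* is a point

$$h=(\sigma,\beta,\lambda,\alpha)\in\mathcal H:=[0,1]\times(0,\infty)\times[0,1)\times(0,2).$$

With $\phi_t=\phi(S_t)$ and $z_{-1}=0$, it defines the algorithm

$$\begin{aligned}
z_t&=\lambda z_{t-1}+\phi_t,\qquad \widehat\omega_{t+1}=\widehat\omega_t+\alpha(R_t-\widehat\omega_t),\\
\widehat\theta_{t+1}&=\widehat\theta_t+\frac{\beta}{1+\sigma\beta\|z_t\|^2}\big\{R_t-\widehat\omega_t+(\phi_{t+1}-\phi_t)^\top\widehat\theta_t\big\}z_t .
\end{aligned}\tag{2}$$

Standard TD($\lambda$) with step-size ratio $c_\alpha$ has $\sigma=0$ and $\alpha=c_\alpha\beta$. Implicit TD($\lambda$) has $\sigma=1$ and $\alpha=c_\alpha\beta/(1+c_\alpha\beta)$ [8, Lemma 3.1]. The interval $0<\alpha<2$ is exactly the range in which the reward recursion contracts. The projected algorithm rescales $\widehat\Theta_{t+1}$ into the ball of radius $R$ after each step.

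We write $h^\circ=(\sigma,\beta,\lambda)$. The homogeneous part of the weight recursion depends only on $h^\circ$.

## 3 Cyclic Reward Processes

All our examples belong to one simple family. Let $e_1,e_2$ be the coordinate vectors of $\mathbb R^2$.

**Definition 3.1.** Let $\phi(1),\dots,\phi(n)$ lie in the unit disc and span $\mathbb R^2$, with $\phi(1)=\phi(2)=0$. Let $\eta\in[0,1/4]$. In the associated *cyclic reward process*, state $1$ moves to state $1$ or $2$ with equal probability. Every other state $i$ moves to $i+1$, where $n+1$ means $1$. The rewards are

$$r(i)=2\eta+\eta\,e_1^\top\{\phi(i)-\phi(i+1)\}.$$

**Lemma 3.2.** *A cyclic reward process is irreducible and aperiodic, has rewards in $[0,1]$, and has $\pi(i)=1/(n+1)$ for $i\ge2$. Moreover, $\mathbb O=\mathbb R^2$, $\Theta^*=(2\eta,\eta e_1)$ for every $\lambda$, and $\Phi\theta^*$ is a differential value function.*

We now describe the mechanism behind the examples. If the features move slowly along a curve $\gamma$, the trace is close to $\gamma/(1-\lambda)$ and the reward estimate absorbs the rewards. The weights then follow

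$$d\theta=k(\|\gamma\|^2)\,\gamma\,d\gamma^\top\theta,\qquad k(r)=\frac1{p+qr},\quad p=\frac{1-\lambda}{\beta},\quad q=\frac{\sigma}{1-\lambda}. \tag{3}$$

A closed curve need not return $\theta$ to its starting value. A thin circular sector produces a small rotation and a small stretch, and the stretch is nonzero for every configuration. By combining sectors we obtain rotations, stretches and shears whose sizes are arbitrary continuous functions of $(p,q)$.

Short feature pulses supply the dependence on the remaining hyperparameters. Finally, long alternating runs of features make the problem well conditioned. During each such run, the error is stored in the direction that the run does not test.

## 4 Theoretical Analysis

For a compact set of configurations, let $\bar\beta$ be the maximum of $1$ and the largest step-size $\beta$ in the set. By the *zero start* we mean $S_0=1$ and $\widehat\Theta_0=0$. Proofs are in the appendices.

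**Theorem 4.1.** *Let $K\subset\mathcal H$ be compact, let $f:K\to[0,\infty)$ be continuous, and let $\varepsilon>0$. There is a cyclic reward process with $\|\Theta^*\|\le\varepsilon$ such that the following hold for every $h\in K$.*

*(a) The margin satisfies $\Delta\ge1/(10\bar\beta)$.*

*(b) For every initial state, every $\widehat\omega_0\in[0,1]$ and every $\widehat\theta_0\in\mathbb R^2$,*

$$\limsup_{t\to\infty}\ \mathbb E\,\big|\ell_t-f(h)\big|\le\varepsilon .$$

*(c) From the zero start, $\|\widehat\Theta_t\|^2\le f(h)+\varepsilon$ for all $t$ on every trajectory.*

By (c), a projection with $R^2>\max f+\varepsilon$ is never active from the zero start. The theorem therefore applies to the projected algorithm too.

**Theorem 4.2.** *In Theorem 4.1, let $K_\infty\subset\mathcal H$ be a second compact set that shares no value of $h^\circ$ with $K$, and compute $\bar\beta$ over $K\cup K_\infty$. The process can be chosen so that, in addition, every $h\in K_\infty$ satisfies (a) and, from the zero start,*

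$$\liminf_{t\to\infty}\ t^{-1}\log\|\widehat\theta_t\|>0\quad\text{almost surely}.$$

Besides the assumptions of Section 2, the constant step-size bound of [8, Theorem 4.4] requires

$$\|\Theta^*\|\le R,\qquad c_\alpha\ge\Delta+\sqrt{\Delta^{-2}(1-\lambda)^{-4}-(1-\lambda)^{-2}}. \tag{4}$$

**Corollary 4.3.** *Fix $\beta>0$, $\lambda\in[0,1)$, $R>0$ and $c_\alpha\ge1+10\max(1,\beta)/(1-\lambda)^2$. For every $\varepsilon>0$ there is a process satisfying (4), with $d=2$, $\|\Theta^*\|\le\varepsilon$ and $\Delta\ge1/\{10\max(1,\beta)\}$, on which projected implicit TD($\lambda$) from the zero start has*

$$\liminf_{t\to\infty}\mathbb E\,\ell_t\ge R^2-\varepsilon .$$

*On the same process, unprojected standard TD($\lambda$) with the same $\beta$, $\lambda$ and $\alpha$ has $\limsup_t\mathbb E\,\ell_t\le\varepsilon$.*

Every point of the projection ball has loss at most $(R+\varepsilon)^2$ on this process, so the lower bound is asymptotically exact. The number of features in Theorem 4.2 is also optimal.

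**Proposition 4.4.** *If $d=1$ and $\widehat\omega_0\in[0,1]$, implicit TD(0) satisfies $|\widehat\theta_t|\le\sqrt{1+\beta}\,(|\widehat\theta_0|+t\sqrt\beta/2)$ on every trajectory. In particular, it cannot diverge exponentially.*

**Remark 4.5.** The theorems rule out several natural strengthenings of [8].

- *Neither update dominates the other.* For fixed $\lambda$ and $\alpha$, standard TD($\lambda$) can have long-run loss at most $\varepsilon$ for all $\beta\in[10^{-3},10^3]$ while implicit TD($\lambda$) diverges for all of them. The reverse is also possible.
- *A finite sweep certifies nothing between its points.* The loss can be at most $\varepsilon$ at every point of a step-size grid while the algorithm diverges at every midpoint.
- *Averaging does not restore regularity.* The proof shows that the time-averaged iterates have long-run loss close to $f(h)/2$.

Our examples pay for this freedom through the number of states and the mixing time, which Theorems 4.1 and 4.2 do not bound. They are consistent with the bound of [8], and show that its dependence on mixing cannot be removed.

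## 5 An Explicit Example

Repeated loss and recovery of stability already occurs on problems of polynomial size. Take implicit TD(0), so that $k(r)=\beta/(1+\beta r)$, and put

$$g=\sqrt{1+\beta},\qquad \nu=\sqrt{\frac{1+2\beta}{1+\beta}}.$$

Let the features move from $0$ to $e_1$, follow the unit circle through an angle $\Psi\in\pi/2+2\pi\mathbb N$, and return from $e_2$ to $0$.

Under (3), the first segment sends $\theta=e_1$ to $ge_1$. On the circle, the radial and tangential coordinates $(x,y)$ of $\theta$ satisfy $x'=\nu^2y$ and $y'=-x$ as functions of the angle. At the end of the arc the tangential direction is $-e_1$, and the last segment changes only the radial coordinate. The first coordinate of the final vector is therefore

$$A(\beta)=\frac g\nu\sin(\nu\Psi)=\frac{1+\beta}{\sqrt{1+2\beta}}\,\sin\!\Big(\Psi\sqrt{\tfrac{1+2\beta}{1+\beta}}\Big). \tag{5}$$

The amplitude exceeds one for every $\beta>0$, and the frequency grows with $\Psi$. Discretizing the loop and damping the second coordinate gives the following result.

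**Proposition 5.1.** *Fix $0<\beta_-<\beta_+$. For every $m\ge1$ there are a cyclic reward process with $\eta=0$ and $O(m^2)$ states, and step-sizes $\beta_1<\dots<\beta_{2m}$ in $[\beta_-,\beta_+]$, with the following property. Started from $S_0=1$ and $\widehat\Theta_0=(0,e_1)$, implicit TD(0) with step-size $\beta_i$ converges to $\Theta^*$ for odd $i$ and diverges for even $i$.*

## 6 Conclusion

On well-conditioned on-policy problems with two features, the long-run loss of average-reward TD($\lambda$) can depend on the hyperparameters in any continuous way. Implicit updates, projection and averaging do not change this. A theorem explaining the regular curves seen in experiments must therefore use more about the chain or the features, such as fast mixing.

Our results concern constant step-sizes. It remains to determine which curves are possible under a given bound on the mixing time, and which finite-horizon curves are possible with diminishing step-sizes.

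## Appendix A. List of notations

- $\mathcal K=K\cup K_\infty$, where $K_\infty=\emptyset$ for Theorem 4.1. All estimates and limits are uniform over $h\in\mathcal K$.
- $\varrho\in(0,1)$ is an upper bound for $\lambda$ and $|1-\alpha|$ on $\mathcal K$.
- $C,c>0$ are constants depending only on $\mathcal K$ and on the functions $F,G$ below. Other dependence is shown by a subscript.
- $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, $H=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Thus $[\Sigma,H]=2J$ and $[J,H]=2\Sigma$.
- $\theta_t=\widehat\theta_t$, $w_t=\widehat\omega_t-2\eta$, $d_t=\phi_{t+1}-\phi_t$ and $\bar z_t=\beta z_t/(1+\sigma\beta\|z_t\|^2)$.
- The *memory* at time $t$ is $m_t=\|z_{t-1}\|+|w_t|$.

On a cyclic reward process, (2) becomes

$$\chi_t=-\eta e_1^\top d_t-w_t,\qquad w_{t+1}=w_t+\alpha\chi_t,\qquad \theta_{t+1}=\theta_t+\bar z_t(d_t^\top\theta_t+\chi_t). \tag{6}$$

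We also study (6) along deterministic feature sequences in the unit disc, for any $\eta\in[0,1]$. If $m_0\le1$, then

$$\|z_t\|\le C,\qquad |w_t|\le\varrho^t|w_0|+C\eta. \tag{7}$$

While the features stay at zero, $z_t$ and $w_t$ shrink by a factor of at most $\varrho$ per step. We call the following consequence the *gap estimate*: after a gap of $n_0$ zero features, the memory is at most $C\varrho^{n_0}$, and further zeros move $\theta_t$ by at most $C\varrho^{n_0}$ in total.

- A *word* is a finite sequence in the unit disc that begins and ends with $0$. When run on its own, it is continued by zeros.
- A run is *clean* if $m_0=0$. A clean run has the form $\theta_t=L_t\theta_0+\eta b_t$. The coefficients $L_t,b_t$ depend only on the word and on $h$. They are continuous in $h$ and converge uniformly as $t\to\infty$.
- The *effect* of a word is the map $\theta\mapsto L_\infty\theta+b_\infty$. We write $\mathcal E$ for the closure of the set of effects under uniform convergence of the coefficients on $\mathcal K$.
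- $\langle F,G\rangle$ denotes the map $\theta\mapsto(Fe_1^\top\theta+G)e_1$.

## Appendix B. Theoretical results

**Proof of Lemma 3.2.** The cycle and the self-loop give irreducibility and aperiodicity. The weights $(2,1,\dots,1)/(n+1)$ are stationary, and the rewards lie in $[0,4\eta]$.

Since $\phi(1)=\phi(2)$, every transition satisfies $R_t-2\eta+\eta e_1^\top(\phi_{t+1}-\phi_t)=0$. Hence $\omega=2\eta$, the vector $\eta\Phi e_1$ is a differential value function, and $(2\eta,\eta e_1)$ is a TD fixed point. Since $\phi(1)=0$, no $\theta$ solves $\Phi\theta=\mathbf 1$, so $\mathbb O=\mathbb R^2$. If (1) vanishes, then $\Phi\theta$ is constant and hence zero. Thus $\Delta>0$ and the fixed point is unique. ∎

### B.1 Proof of Main Theorems

We prove Theorems 4.1 and 4.2 together, using the lemmas of Appendix C. Set

$$(F,G)=(0,\sqrt f)\ \text{ on }K,\qquad (F,G)=(3,3)\ \text{ on }K_\infty .$$

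Then $G$ is continuous on $\mathcal K$, and $F$ is a continuous function of $h^\circ$.

**(1) Construction.** Fix a small $\delta>0$. Lemma C.5 provides $\eta\le\delta/4$ and a word $W$. Lemma C.3 provides a word $W'$ for $X=-\pi J/2$ with accuracy $\delta$. Let $Z_1,Z_2$ be the alternating words of Lemma C.6, each with $T$ nonzero entries.

After state $1$, list the features as

$$\text{gap},\ Z_2,\ \text{gap},\ W,\ \text{gap},\ Z_1,\ \text{gap},\ W',$$

where each gap consists of $n_0$ zeros. We first choose $n_0$ large and then $T$ large. The number of states is $n=2T+O(1)$ as $T\to\infty$. Also $\|\Theta^*\|=\sqrt5\,\eta\le\delta$.

**(2) The margin.** For odd $m<T$, the word $Z_j$ contains $T-m$ states from which the feature changes by $\pm2ue_j$ in $m$ steps, where $u^2=1/(4\bar\beta)$. By (1),

$$\Delta\ge(1-\lambda)\sum_{m\text{ odd},\ m<T}\lambda^{m-1}\frac{2u^2(T-m)}{n+1}.$$

As $T\to\infty$, the right side tends to $u^2/(1+\lambda)\ge1/(8\bar\beta)$, uniformly for $\lambda\le\varrho$. This proves (a) for large $T$. We also take $T$ large enough that the states outside $Z_1$ and $Z_2$ have stationary mass at most $\delta$.

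**(3) One lap.** After the first visit to state $1$, say that a *lap* begins at each entrance to $Z_2$. Suppose a lap begins with $\theta=(x,y)$ and the next begins with $\theta^+$. Put $N=1+\|\theta\|$ and $x'=Fx+G$. We claim that, with $C_1$ independent of $\delta$, $n_0$ and $T$,

$$\|\theta^+-x'e_1\|\le C_1\delta N, \tag{8}$$

$$\|\theta_t-xe_1\|\le C_1(|y|+\delta N)\ \text{ on }Z_2,\qquad \|\theta_t-x'e_2\|\le C_1\delta N\ \text{ on }Z_1, \tag{9}$$

$$\|\theta_t\|\le\max(|x|,|x'|)+C_1(|y|+\delta N)\ \text{ throughout the lap}. \tag{10}$$

Waiting at state $1$ only lengthens a gap. Hence every word starts with memory at most $C\varrho^{n_0}$. We treat each word together with the gap that follows it.

- On $Z_2$, Lemma C.6 gives the first part of (9). It also shows that $W$ starts within $C(e^{-cT}+\varrho^{n_0})N$ of $xe_1$.
- For large $n_0$ and $T$, Lemma C.1 keeps the run of $W$ within $\delta N$ of the clean run from $xe_1$. By Lemma C.5, this run satisfies (10), and $Z_1$ starts within $C\delta N$ of $x'e_2$.
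- Since $\eta\le\delta$, Lemma C.6 keeps the run of $Z_1$ within $C\delta N$ of $x'e_2$.
- Compare the run of $W'$ with the clean run from the same starting vector. For large $n_0$, they differ by at most $\delta N$. By Lemma C.3, the iterates have norm at most $|x'|+C\delta N$ and end within $C\delta N$ of $x'e_1$.

This proves the claim. From now on assume $C_1\delta\le1/2$.

We also need a crude bound. From any time $t$ to the start of the next lap, there are at most $n$ steps besides the wait at state $1$, and that wait moves $\theta$ by at most $C$. So all iterates in this period have norm at most

$$C_n(1+\|\theta_t\|). \tag{11}$$

**(4) Configurations in $K$.** Here $x'=\sqrt f$, and (8) gives $1+\|\theta^+\|\le1+\sqrt f+N/2$. By (11), the iterates are bounded by a deterministic constant depending on the process and on $\theta_0$. Moreover, $N\le3+2\sqrt f$ after a deterministic number of laps.

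In all later laps, (8) gives $|x-\sqrt f|+|y|\le C\delta$. By (9) and (10), we then have $\big|\|\theta_t\|-\sqrt f\big|\le C\delta$ on $Z_1$ and $Z_2$, and $\|\theta_t\|\le\sqrt f+C\delta$ everywhere.

Now $\ell_t=w_t^2+\|\theta_t-\eta e_1\|^2$, and $\limsup|w_t|\le C\delta$ by (7). The number of completed laps tends to infinity almost surely, and the law of $S_t$ tends to $\pi$. Therefore

$$\limsup_{t\to\infty}\mathbb E|\ell_t-f(h)|\le C\delta .$$

From the zero start, the first lap begins with $\theta=0$. Every lap then has $N\le2+2\sqrt f$, $|x|\le\sqrt f+C\delta$ and $|y|\le C\delta$. Also $|\widehat\omega_t|\le C\delta$ by (7). So (10) gives $\|\widehat\Theta_t\|^2\le f(h)+C\delta$ for all $t$. Taking $\delta$ small proves (b) and (c).

For Remark 4.5, note that $Z_1$ and $Z_2$ each have stationary mass within $\delta$ of $1/2$. By (9) and the ergodic theorem, the time average of $\theta_t$ is almost surely eventually within $C\delta$ of $\tfrac12\sqrt f\,(e_1+e_2)$.

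**(5) Configurations in $K_\infty$.** Suppose a lap begins with $|y|\le x$, as the first lap from the zero start does. Then $N\le2(1+x)$ and $x'=3(1+x)$. By (8), the next lap begins with

$$x^+\ge2(1+x),\qquad |y^+|\le1+x\le x^+ .$$

Thus $x\ge2^j$ after $j\ge1$ laps. The lap lengths are independent and identically distributed with mean $n+1$. The strong law of large numbers and (11) give $\liminf_t t^{-1}\log\|\theta_t\|\ge(\log2)/(n+1)$ almost surely. ∎

### B.2 Proofs of the Remaining Results

**Proof of Corollary 4.3.** We may assume $\varepsilon<\min(R,R^2)$. Put $\alpha=c_\alpha\beta/(1+c_\alpha\beta)$. Apply Theorem 4.1 with accuracy $\varepsilon/3$ to two configurations, with

$$f(1,\beta,\lambda,\alpha)=R^2-2\varepsilon/3,\qquad f(0,\beta,\lambda,\alpha)=0.$$

Part (a) and $\Delta\le1$ give (4). By (c) the projection is never active, and (b) gives both loss bounds. ∎

**Proof of Proposition 4.4.** Let $a_t=\sqrt{1+\beta\phi_t^2}$. The update is

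$$\theta_{t+1}=\frac{1+\beta\phi_t\phi_{t+1}}{a_t^2}\,\theta_t+\frac{\beta\phi_t}{a_t^2}(R_t-\widehat\omega_t).$$

Cauchy–Schwarz gives $|1+\beta\phi_t\phi_{t+1}|\le a_ta_{t+1}$. Also $\widehat\omega_t\in[0,1]$ and $\beta|\phi_t|/a_t^2\le\sqrt\beta/2$. Hence $|\theta_{t+1}|/a_{t+1}\le|\theta_t|/a_t+\sqrt\beta/2$, and the claim follows by summation. ∎

**Proof of Proposition 5.1.** Constants in this proof depend only on $\beta_-$ and $\beta_+$. Sample the loop of Section 5 in $n'$ steps of equal arclength. Since $\chi_t=0$, each update multiplies $\theta$ by $I+k(\|\phi_t\|^2)\phi_td_t^\top$. This differs from the solution operator of (3) over that step by at most $\iota=O((\Psi/n')^2)$.

On the circle, $x^2+\nu^2y^2$ is conserved. So the solution operator between any two points of the loop has norm at most a constant $B$ independent of $\Psi$. Expanding the product of the perturbed factors bounds the total error by $B\{(1+B\iota)^{n'}-1\}$. This is $O(\delta)$ for $n'=\lceil\Psi^2/\delta\rceil$.

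Append $O(\log(1/\delta))$ copies of $(e_2,0)$. Each divides the second coordinate by $1+\beta$ and preserves the first. One passage around the cycle then applies the matrix

$$\begin{pmatrix}A(\beta)&O(1)\\0&0\end{pmatrix}+O(\delta),$$

with $A$ given by (5). Fix $\delta$ small. If $\sin(\nu\Psi)=0$, the square of this matrix has norm $O(\delta)<1$, so the iterates converge to zero. If $|\sin(\nu\Psi)|=1$, then $|A|\ge(1+\beta_-)/\sqrt{1+2\beta_-}>1$. The matrix then preserves the cone $|e_2^\top\theta|\le\sqrt\delta\,|e_1^\top\theta|$. On that cone it multiplies $|e_1^\top\theta|$ by at least $|A|-O(\sqrt\delta)>1$, so the iterates diverge.

Finally, $\nu$ is strictly increasing in $\beta$. With $\Psi=O(m)$, the phase $\nu\Psi$ covers an interval of length $(m+1)\pi$, so the two cases alternate at least $m$ times. The number of states is $O(\Psi^2)=O(m^2)$. ∎

## Appendix C. Supporting lemmas

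The first lemma shows that words separated by long gaps act by composition.

**Lemma C.1.** *For each word $W$ there is a constant $C_W$ such that a run $(\theta_t)$ with $m_0\le1$ and a clean run $(\theta_t')$ with the same $\eta\le1$ satisfy*

$$\sup_t\|\theta_t-\theta'_t\|\le C_W\big\{\|\theta_0-\theta_0'\|+m_0(1+\|\theta'_0\|)\big\}.$$

*Consequently, $\mathcal E$ is closed under composition.*

**Proof.** The map $z\mapsto\beta z/(1+\sigma\beta\|z\|^2)$ is $\beta$-Lipschitz. Indeed, its Jacobian is symmetric with eigenvalues $\beta/(1+a)$ and $\beta(1-a)/(1+a)^2$, where $a=\sigma\beta\|z\|^2$. So the values of $\bar z_t$ and $\chi_t$ in the two runs differ by at most $C\varrho^tm_0$, and they are bounded by (7).

Let $D_t=\|\theta_t-\theta'_t\|$. During the finitely many steps of the word,

$$D_{t+1}\le CD_t+Cm_0(1+\|\theta_t'\|),\qquad \|\theta'_t\|\le C_W(1+\|\theta_0'\|).$$

Afterwards $d_t=0$, so $D_{t+1}\le D_t+C\varrho^tm_0$. This proves the bound.

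By this bound and the gap estimate, the effect of two words joined by $n_0$ zeros tends to the composition of their effects as $n_0\to\infty$. Composition is continuous, so the last claim follows. ∎

A *loop* is a Lipschitz curve $\gamma$ from $[0,1]$ to the unit disc with $\gamma(0)=\gamma(1)=0$. Its *transport* $U(s)$ is the solution operator of (3) from $0$ to $s$. The next lemma justifies (3).

**Lemma C.2.** *For the word $\phi_t=\gamma(t/n)$, $0\le t\le n$,*

$$\sup_t\big\{\|L_t-U(\min(t/n,1))\|+\|b_t\|\big\}\le C_\gamma/n .$$

**Proof.** Consider a clean run with $\eta=1$ and $\|\theta_0\|\le1$. Implied constants may depend on $\gamma$. Since $d_t=O(1/n)$, we have $w_t=O(1/n)$. With $\phi_t=0$ for $t<0$,

$$z_t-\frac{\phi_t}{1-\lambda}=\sum_{i\ge0}\lambda^i(\phi_{t-i}-\phi_t)=O(1/n).$$

Hence $\bar z_t=k(\|\phi_t\|^2)\phi_t+O(1/n)$ and $\bar z_{t+1}-\bar z_t=O(1/n)$.

Put $\vartheta_t=\theta_t-\bar z_tw_t/\alpha$, so that $\vartheta_t-\theta_t=O(1/n)$. Substituting $\chi_t=(w_{t+1}-w_t)/\alpha$ in (6) gives

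$$\begin{aligned}
\vartheta_{t+1}&=\vartheta_t+\bar z_td_t^\top\theta_t-(\bar z_{t+1}-\bar z_t)w_{t+1}/\alpha\\
&=\{I+k(\|\phi_t\|^2)\phi_td_t^\top\}\vartheta_t+O(n^{-2})(1+\|\vartheta_t\|).
\end{aligned}$$

Integrating (3) over one step shows that $U(t/n)\theta_0$ satisfies the same recursion up to $O(n^{-2})$. The discrete Gronwall inequality gives $\theta_t=U(t/n)\theta_0+O(1/n)$ for $t\le n$. After time $n$, both $z_t$ and $w_t$ decay geometrically from size $O(1/n)$, so $\theta_t$ moves by $O(n^{-2})$. Taking first $\theta_0=0$ and then unit vectors proves the lemma. ∎

The following controllability statement is the main step. It also controls the intermediate iterates, which is what keeps the projection inactive.

**Lemma C.3.** *Let $X$ be a continuous function of $(p,q)$ with values in the traceless real $2\times2$ matrices, and let $\delta>0$. There is a word such that, for all $h\in\mathcal K$ and all $t$,*

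$$\|L_\infty-e^X\|\le\delta,\qquad \min_{0\le a\le1}\|L_t-e^{aX}\|\le\delta,\qquad \|b_t\|\le\delta .$$

**Proof.** By Lemma C.2, it suffices to construct loops whose transports satisfy the first two bounds to any given accuracy. Concatenating loops multiplies their final transports, and reversing a loop inverts its final transport. Rotating a loop conjugates its transport by the rotation.

**(1) A Lie algebra.** Fix $r_0\in(0,1]$. A *sector* is a loop that moves along a ray to radius $\sqrt r$, with $0<r\le r_0$, follows the circle through some angle, and returns along a ray.

Let $\mathfrak g$ be the set of continuous traceless matrix functions $Y(p,q)$ for which there are loops $\Gamma_\tau$, $\tau\downarrow0$, with two properties:

- $\Gamma_\tau$ consists of a bounded number of sectors whose angles tend to zero;
- the final transport of $\Gamma_\tau$ is $I+\tau Y+o(\tau)$, uniformly on $\mathcal K$.

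Concatenation, reversal and rescaling of $\tau$ show that $\mathfrak g$ is a vector space. It is invariant under conjugation by rotations. It is also closed under brackets: if $U_i=I+\sqrt\tau\,Y_i+o(\sqrt\tau)$, then

$$U_1U_2U_1^{-1}U_2^{-1}=I+[U_1-I,U_2-I]\,U_1^{-1}U_2^{-1}=I+\tau[Y_1,Y_2]+o(\tau).$$

**(2) One sector.** Put $g_r=\exp\big(\tfrac12\int_0^rk\big)$ and $\kappa_r=rk(r)$. Consider the sector that starts along $e_1$ and has angle $\psi$, and let $e_\psi=(\cos\psi,\sin\psi)^\top$. By (3), its three pieces have transports

$$\operatorname{diag}(g_r,1),\qquad I+\psi\kappa_re_1e_2^\top+O(\psi^2),\qquad I+(g_r^{-1}-1)e_\psi e_\psi^\top .$$

Applying them in this order gives $I+\psi Y_r+O(\psi^2)$, where

$$Y_r=\begin{pmatrix}0&(1+\kappa_r)/g_r-1\\1-g_r&0\end{pmatrix}=-s_r\Sigma-j_rJ,\qquad s_r=\frac{g_r^2-1-\kappa_r}{2g_r},\quad j_r=g_r-1-s_r .$$

Since $k$ is positive and nonincreasing,

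$$g_r^2>1+\int_0^rk\ge1+\kappa_r .$$

Thus $s_r>0$ everywhere on $\mathcal K$. Rotation by $\pi/2$ fixes $J$ and changes the sign of $\Sigma$. Hence both $s_r\Sigma$ and $j_rJ$ belong to $\mathfrak g$.

**(3) Density.** Define spaces of scalar functions by $V=\{v:v\Sigma\in\mathfrak g\}$ and $V'=\{v:vJ\in\mathfrak g\}$. Rotation by $\pi/4$ shows that $V=\{v:vH\in\mathfrak g\}$ as well. The bracket relations give $V\cdot V\subset V'$ and $V'\cdot V\subset V$.

Let $\mathcal A$ be the unital algebra generated by the functions $j_r$ and $s_r^2$, $0<r\le r_0$. These generators lie in $V'$, so $s_{r_0}\mathcal A\subset V$ and $s_{r_0}^2\mathcal A\subset V'$.

Because $s_r>0$, the values of the generators determine $g_r=1+j_r+s_r$ for all $r\le r_0$. They therefore determine $k$ on $(0,r_0]$, and hence $(p,q)$. By the Stone–Weierstrass theorem, $\mathcal A$ is dense in the continuous functions of $(p,q)$. Since $s_{r_0}$ is nowhere zero, $V$ and $V'$ are dense too. The matrices $\Sigma,H,J$ span the traceless matrices, so $\mathfrak g$ is dense in the continuous traceless matrix functions. This holds for every $r_0$.

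**(4) Following the exponential.** Choose $Y\in\mathfrak g$ close to $X$, and repeat its loop $\Gamma_{1/n}$ a total of $n$ times. After $i\le n$ repetitions, the transport is $e^{iY/n}+o(1)$, uniformly in $i$, as $n\to\infty$.

Partway through a sector of angle $\psi$, the transport from the start of that sector is $I+(g_{r'}-1)ee^\top+O(\psi)$, for a unit vector $e$ and some $r'\le r_0$. So within one repetition, the additional factor is at distance at most $\max_{\mathcal K}g_{r_0}-1+o(1)$ from $I$. Since $g_{r_0}\to1$ uniformly as $r_0\to0$, it suffices to choose $r_0$ small, then $Y$ close to $X$, and then $n$ large. ∎

Slow loops see only $(p,q)$. We now use pulses to obtain the dependence on all four hyperparameters.

**Lemma C.4.** *If $F$ is a continuous function of $h^\circ$ and $G$ is continuous on $\mathcal K$, then $\langle F,G\rangle\in\mathcal E$.*

**Proof. (1) The linear part.** By Lemma C.3, $\mathcal E$ contains the rotation $Q(x,y)=(y,-x)$. It also contains each shear $T_v(x,y)=(x,y+vx)$ with $v$ a continuous function of $(p,q)$.

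The word $(0,ae_2,0)$ has effect $\operatorname{diag}\big(1,\,1-\beta a^2/(1+\sigma\beta a^2)\big)$. Take $a^2=1/n$, compose $n$ copies and let $n\to\infty$. This gives $D=\operatorname{diag}(1,e^{-\beta})\in\mathcal E$. The powers of $D$ converge to $\langle1,0\rangle$, which therefore also lies in $\mathcal E$. Horner's rule gives

$$\langle1,0\rangle\,Q\,T_{v_0}DT_{v_1}D\cdots DT_{v_n}\,\langle1,0\rangle=\Big\langle\sum_{i=0}^nv_i(p,q)e^{-i\beta},\,0\Big\rangle .$$

Such sums form a unital algebra. It separates the values of $h^\circ$, because $\lambda=1-p\beta$ and $\sigma=q(1-\lambda)$. By Stone–Weierstrass, $\langle F,0\rangle\in\mathcal E$ for every continuous $F(h^\circ)$.

**(2) Reward pulses.** Let $\mathcal I$ be a finite set of positive integers. Consider the word with $\phi_t=ae_1$ for $t\in\mathcal I$ and $\phi_t=0$ otherwise. Put $\mu=1-\alpha$. In a clean run with $\eta=1$, (6) gives

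$$z_t=a\sum_{i\in\mathcal I,\ i\le t}\lambda^{t-i}e_1,\qquad \chi_t=a\sum_{i\in\mathcal I}\xi_{t-i},$$

where $\xi_t=0$ for $t<-1$, $\xi_{-1}=-1$, $\xi_0=1+\alpha$, and $\xi_t=-\alpha^2\mu^{t-1}$ for $t\ge1$. Only finitely many $d_t$ are nonzero. As $a\to0$, the effect on the first coordinate is therefore

$$x\mapsto\{1+O(a^2)\}x+\beta a^2\{E_{\mathcal I}+O(a^2)\},$$

where

$$E_{\mathcal I}=\sum_{i,i'\in\mathcal I}E(i-i'),\qquad E(n)=\sum_{t\ge0}\lambda^t\xi_{t+n}.$$

Summing the geometric series gives, for $n\ge1$,

$$E(0)=\frac{(1-\lambda)+(1-\mu)}{1-\lambda\mu},\qquad E(n)=-\frac{(1-\mu)^2\mu^{n-1}}{1-\lambda\mu},\qquad E(-n)=-\frac{(1-\lambda)^2\lambda^{n-1}}{1-\lambda\mu}. \tag{12}$$

Let $B(h^\circ)$ be continuous and nowhere zero. Precede the pulse effect by $\langle\beta a^2/B,0\rangle$, follow it by $\langle B/(\beta a^2),0\rangle$, and let $a\to0$. This gives $\langle1,BE_{\mathcal I}\rangle\in\mathcal E$.

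Every continuous $B(h^\circ)$ is a sum of two nowhere zero ones, and composing maps $\langle1,\cdot\rangle$ adds their offsets. Hence $\langle1,G\rangle\in\mathcal E$ for every $G$ in the closed linear span $\mathcal M$ of the functions $B(h^\circ)E_{\mathcal I}$. This space is closed under multiplication by continuous functions of $h^\circ$.

**(3) Density.** Taking $\mathcal I=\{1\}$ and $\mathcal I=\{1,n+1\}$ shows that $\mathcal M$ contains $E(0)$ and $E(n)+E(-n)$. By (12), it contains

$$\frac{\varphi(\lambda)+\varphi(\mu)}{1-\lambda\mu}$$

for $\varphi(x)=1-x$ and for $\varphi(x)=(1-x)^2x^{n-1}$, $n\ge1$. These polynomials span all polynomials divisible by $1-x$, which are dense in $C[-\varrho,\varrho]$. So the displayed function lies in $\mathcal M$ for every continuous $\varphi$.

The choice $\varphi=1/2$ gives $1/(1-\lambda\mu)\in\mathcal M$, and hence $\varphi(\lambda)/(1-\lambda\mu)\in\mathcal M$ for every continuous $\varphi$. Subtracting, we find that $\mathcal M$ contains every function $B(h^\circ)\varphi(\mu)/(1-\lambda\mu)$. By Stone–Weierstrass, $\mathcal M=C(\mathcal K)$. Finally, $\langle F,G\rangle=\langle1,G\rangle\circ\langle F,0\rangle$. ∎

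The words from Lemma C.4 may have very large intermediate iterates. We avoid this by running them at a small scale and enlarging the result afterwards.

**Lemma C.5.** *Let $F,G$ be as in Lemma C.4, and let $\delta\in(0,1)$. There are $\eta\in(0,\delta/4]$ and a word $W$ with the following property. For all $h\in\mathcal K$ and $x\in\mathbb R$, with $x'=Fx+G$ and $N=1+|x|$, the clean run from $xe_1$ satisfies*

$$\|\theta_\infty-x'e_2\|\le3\delta N,\qquad \sup_t\|\theta_t\|\le\max(|x|,|x'|)+3\delta N .$$

**Proof.** By Lemma C.4, there is a word $W_0$ whose coefficients $L_\infty,b_\infty$ are within $\delta$ of those of $\langle F,G\rangle$. Let $B_0\ge4$ bound all its $\|L_t\|$ and $\|b_t\|$. Set $\eta=\delta/B_0$ and $\Lambda=\log(1/\eta)$.

Let $W_-$, $W_+$ and $W_{\rm rot}$ be words from Lemma C.3 for $X=-\Lambda H$, $\Lambda H$ and $\pi J/2$, with accuracy $\delta'$. Form $W$ by joining $W_-,W_0,W_+,W_{\rm rot}$ with gaps.

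First consider the ideal sequence in which $\delta'=0$ and each word is run cleanly to its limit.

- $W_-$ takes $xe_1$ to $\eta xe_1$ through vectors of norm at most $|x|$.
- During $W_0$, the norm is at most $B_0\eta N=\delta N$. The output is $\eta v$, where $\|v-x'e_1\|\le\delta N$.
- $W_+$ passes through vectors $\eta e^{a\Lambda H}v$ with $0\le a\le1$, which have norm at most $\|v\|$. Its output $\operatorname{diag}(1,\eta^2)v$ is within $\delta N$ of $x'e_1$.
- $W_{\rm rot}$ preserves the norm and ends within $\delta N$ of $x'e_2$.

For $\delta'\le1$, all matrices $L_t$ of the four words have norm at most $\max(B_0,1+1/\eta)$. So the errors caused by $\delta'>0$ are at most $C_{B_0,\eta}\,\delta'N$. Choose $\delta'$ to make this at most $\delta N$. The four words are now fixed. By Lemma C.1 and the gap estimate, sufficiently long finite gaps add at most another $\delta N$. ∎

The last lemma concerns the alternating words. Let $u=1/(2\sqrt{\bar\beta})$. For $j\in\{1,2\}$, the word $Z_j$ has $\phi_0=\phi_{T+1}=0$ and $\phi_t=(-1)^{t-1}ue_j$ for $1\le t\le T$.

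**Lemma C.6.** *Run $Z_j$ with $m_0\le u(1-\varrho)/2$ and $\eta\le1$. Let $y_t=e_j^\top\theta_t$, and let $x_t$ be the other coordinate. With constants independent of $T$, for all $t\ge0$,*

$$|y_t|\le C\big\{e^{-c\min(t,T)}|y_0|+m_0+\eta\,\mathbb 1_{\{j=1\}}\big\},\qquad |x_t-x_0|\le Cm_0(1+\|\theta_0\|).$$

**Proof.** Let $a_t=\beta/(1+\sigma\beta\|z_t\|^2)$, so that $c\le a_t\le\beta$. Since $d_t$ is parallel to $e_j$,

$$y_{t+1}=\{1+a_t(e_j^\top z_t)(e_j^\top d_t)\}y_t+a_t(e_j^\top z_t)\chi_t .$$

By (6) and (7), $|\chi_t|\le C(m_0+\eta\mathbb 1_{\{j=1\}})$, because $e_1^\top d_t=0$ when $j=2$.

For $1\le t\le T$, the number $(-1)^{t-1}e_j^\top z_t$ is within $m_0$ of

$$u\,\frac{1-(-\lambda)^t}{1+\lambda}\in[u(1-\lambda),\,u].$$

It therefore lies in $[u(1-\varrho)/2,\,3u/2]$. Also $(-1)^{t-1}e_j^\top d_t\in\{-u,-2u\}$. Since $3\beta u^2\le3/4$, the multiplier of $y_t$ lies in $[1/4,\,1-c]$ at these times. At $t=0$ the multiplier is bounded. For $t>T$ it equals one, and $z_t$ decays geometrically. Summing the recursion gives the first bound.

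The other coordinate of $z_t$ has absolute value at most $\varrho^tm_0$. Hence $|x_{t+1}-x_t|\le C\varrho^tm_0(1+|y_t|)$, and summation gives the second bound. ∎
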